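# Shadow Prices without Transversality in Planar Infinite Linear Programs with Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study infinite linear programs that can be laid out on the two dimensional lattice so that each constraint involves only nearby variables. The variables and matrix entries are uniformly bounded, constraints may be violated at a fixed penalty, and there is no discounting. For such a program the transversality term of infinite horizon duality theory need not vanish, and can grow linearly. We prove that transversality can be dispensed with when bounded costs and right hand sides all receive independent Gaussian perturbations of any fixed size. With probability one, exactly one primal-dual pair satisfies feasibility and complementary slackness. Imposing these conditions only within distance $N$ of a coordinate determines it up to an expected error $O(N^{-1/11})$, even if everything farther away is chosen by an adversary who knows the data. No monotonicity, stationarity, or bound on basis inverses is assumed. The dual solution is the gradient of the limiting optimal value function. We show that uniqueness can fail when the lattice is replaced by a tree, and apply the results to production planning along a chain of plants.

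## 1 Introduction

Let $\mathcal I$ and $\mathcal J$ be disjoint countable sets, and let $A$ be an $\mathcal I\times\mathcal J$ matrix with finitely many nonzero entries in each row and column. Our subject is the linear program

$$\min\ \sum_{j} c_jx_j+\sum_i e_i \tag{P}$$

subject to

$$(Ax)_i+e_i\ge b_i,\qquad e_i\ge0,\qquad 0\le x_j\le 1\qquad (i\in\mathcal I,\ j\in\mathcal J)$$

together with its dual

$$\max\ \sum_i b_iy_i-\sum_j e_j \tag{D}$$

subject to

$$(A'y)_j-e_j\le c_j,\qquad e_j\ge0,\qquad 0\le y_i\le1\qquad (i\in\mathcal I,\ j\in\mathcal J).$$

Thus activities have capacities and a shortfall $e_i$ carries a penalty, both scaled to one. We call the program *planar* if its rows and columns can be placed on $\mathbb Z^2$, boundedly many to a point, so that nonzero entries join only equal or neighboring points. (The graph of $A$ may have crossings.) Examples are spatial allocation problems, and planning problems indexed by time and by position in a supply chain.

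Romeijn and Smith [19] write infinite programs in staircase form. Under a regularity condition they characterize strong duality by feasibility, complementary slackness, and *transversality*: the value of what is carried from one stage to the next must have lower limit zero. Their test for transversality from the problem data requires a bound on this value to tend to zero, as it does under discounting. In an undiscounted planar program, however, stage $N$ can contain of the order of $N$ variables, and the value carried out of it can be of that order too. It is then unclear whether complementary slackness determines the prices, or whether the prices of finite approximations converge.

We show that both questions have a positive answer for every planar program with bounded matrix entries, provided that $b$ and $c$ have independent normal entries with bounded means and with variances bounded away from zero and infinity. Almost surely the complementary slackness conditions have exactly one solution. The expected worst case influence of the program beyond distance $N$ on a given coordinate is $O(N^{-1/11})$ (theorem 3.6). The variances affect the constant but not the exponent.

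Duality for doubly infinite programs was developed by Grinold [13] and by Romeijn, Smith, and Bean [20]. Ghate [12] obtains it by choosing sequence spaces in which the relevant series converge. These approaches depend on summability, which is absent here. Shin, Anitescu, and Zavala [23] prove exponential decay of sensitivity on graphs under uniform second order and linear independence conditions. For a linear program these amount to a uniform bound on the inverse of the optimal basis. Among results for random data, Gamarnik, Goldberg, and Weber [11] prove correlation decay when the randomness is strong relative to the interactions. Iturriaga, Khanin, and Zhang [15] treat stationary variational problems with a state of fixed dimension.

The closest precedent is in statistical mechanics, where Aizenman and Wehr [2] showed that arbitrarily weak disorder removes first order transitions in two dimensions. For the random field Ising model, monotonicity turns their result into uniqueness, with rates due to Aizenman and Peled [1] and Ding and Xia [10]. For general systems Dario, Harel, and Peled [9] bound the influence of the boundary on *spatial averages*. A general linear program has no monotonicity, and a bound on averages does not exclude two solutions that differ along a thin set reaching to infinity. To our knowledge, theorem 3.6 is the first result that excludes this for general planar linear programs.

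As in [19], we work with finite truncations. The main step shows that, in two dimensions, the block of the optimal basis inverse that joins a square to distant constraints is very close to a matrix of polylogarithmic rank. This resembles a property of discretized elliptic operators (Bebendorf and Hackbusch [4]), but here it is caused by the noise. Its proof adapts the two-sided deformation of Pfister [18], in the spirit of McBryan and Spencer [16]. Combining such a deformation with an a priori bound on an inverse matrix is an idea from the theory of random band matrices [22, 8]. Our matrix is deterministic, and the deformation is absorbed by $b$ and $c$. We also use the $\varepsilon$-net argument of Haussler and Welzl [14].

## 2 Mathematical preliminaries

An *index* $u$ is a row or a column. A *pair* is a vector $z=(x,y)\in[0,1]^{\mathcal J\cup\mathcal I}$. Its reduced costs and slacks are

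$$F_j=c_j-(A'y)_j,\qquad F_i=(Ax)_i-b_i.$$

The pair is *complementary at $u$* if

$$F_u>0\ \Rightarrow\ z_u=0,\qquad F_u<0\ \Rightarrow\ z_u=1, \tag{1}$$

and *complementary* if this holds at every index. With $e_u=(-F_u)^+$, these are exactly the feasibility and complementary slackness conditions of (P) and (D). Any two solutions $(z_u,F_u)$ and $(\tilde z_u,\tilde F_u)$ of (1) satisfy

$$(\tilde z_u-z_u)(\tilde F_u-F_u)\le0. \tag{2}$$

The substitution $(x,y,A,b,c)\mapsto(y,x,-A',-c,-b)$ preserves (1). We refer to it as *symmetry*.

For a finite set $\Lambda$ of indices, the *truncation* to $\Lambda$ keeps only the rows and columns in $\Lambda$. It always has optimal pairs. Extended by zero, they are the pairs that vanish off $\Lambda$ and are complementary on $\Lambda$. An *exhaustion* is a sequence of finite sets that eventually contains each index. The set of pairs is compact in the product topology and (1) is a closed condition. Hence optimal pairs along an exhaustion have accumulation points, and these are complementary. In particular, a complementary pair always exists.

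Fix $\Lambda$, and write $q=(b,c)\in\mathbb R^\Lambda$ for its data. Summing (2) shows that optimal pairs for data $q$ and $\tilde q$ satisfy

$$(\tilde c-c)'(\tilde x-x)-(\tilde b-b)'(\tilde y-y)\le0. \tag{3}$$

Following Minty [17], we parametrize the solutions of (1) by $\omega_u\in\mathbb R$:

$$z_u=\min\{1,\max\{0,\omega_u\}\},\qquad F_u=z_u-\omega_u.$$

Each $\omega\in\mathbb R^\Lambda$ describes an optimal pair for the data $q=H_A(\omega)$ given by

$$b_i=(Ax)_i-F_i,\qquad c_j=(A'y)_j+F_j.$$

A *cell* is a product of intervals chosen from $(-\infty,0)$, $(0,1)$ and $(1,\infty)$. Let $I$ and $J$ be the rows and columns for which the interval is $(0,1)$. The cell is a *basis* if $A_{IJ}$ is square and nonsingular, the empty matrix having determinant one. The image of a basis under $H_A$ is its *region*.

**Lemma 2.1** *The regions are open and disjoint, and cover $\mathbb R^\Lambda$ up to a null set. For data in a region the optimal pair is unique. On a basis, $H_A$ is affine with absolute Jacobian $(\det A_{IJ})^2$.*

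**Proof:** The map $H_A$ is affine on each cell. A coordinate $\omega_u$ with $u\notin I\cup J$ affects only $q_u$, with coefficient $\pm1$. After deleting these coordinates, the derivative has zero diagonal blocks and off-diagonal blocks $A_{IJ}$ and $A_{IJ}'$. This gives the Jacobian, and shows that it vanishes on the other cells. Those cells and all cell boundaries have null images, while $H_A$ is onto. Finally, $H_A^{-1}(q)$ is an affine image of the convex set of optimal pairs. If it meets a basis, it has an isolated point and so is a singleton. □

For data in a region, let $G$ be the matrix that equals $A_{IJ}^{-1}$ on $J\times I$ and is zero elsewhere. Within the region, $x$ depends only on $b$, with derivative $G$, and $y$ depends only on $c$, with derivative $G'$.

We will compare the optimal pair $z$ with other pairs $\tilde z$, which need not vanish off $\Lambda$. The following notation is used throughout, for $u\in\Lambda$.

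$$\begin{aligned}
\delta z&=(\delta x,\delta y)=\tilde z-z\\
\delta F_j&=-(A'\delta y)_j,\qquad \delta F_i=(A\,\delta x)_i\\
d_u&=-\delta z_u\,\delta F_u\quad\text{(the loss at }u)\\
m_u&=\text{distance from }\omega_u\text{ to }\{0,1\}\quad\text{(the margin at }u)\\
w_u&=\delta F_u\text{ if }u\in I\cup J,\text{ and }\delta z_u\text{ otherwise.}
\end{aligned}$$

**Lemma 2.2** *(i) If $\tilde z$ is complementary at $u\in\Lambda$, then $d_u\ge m_u|w_u|$.*

*(ii) For any weights $\chi_u$ that vanish off $\Lambda$,*

$$\sum_u\chi_ud_u=\sum_{i,j}(\chi_j-\chi_i)\,\delta y_i\,A_{ij}\,\delta x_j.$$

**Proof:** By (2), $d_u=|\delta z_u||\delta F_u|$ in (i). Suppose $w_u\ne0$. If $u\in I\cup J$, then $F_u=0\ne\tilde F_u$, so $\tilde z_u\in\{0,1\}$ and $|\delta z_u|\ge m_u$. Otherwise $|F_u|=m_u$, and $\tilde F_u$ is zero or of the opposite sign, so $|\delta F_u|\ge m_u$. Part (ii) follows from the definition of $d_u$. □

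When $\chi$ is the indicator of the first stages of a staircase, the right side of (ii) is the transversality term of [19], evaluated at a difference of two solutions. Cass and Shell [7] use such a term as a Lyapunov function.

## 3 Uniqueness without transversality

Complementary pairs are not unique for all data. Take unit costs and the constraints $x_1\ge1/2$ and $x_{i-1}+x_i\ge1$ $(i\ge2)$. Then $x\equiv1/2$ is complementary to $y=(t,1-t,t,\ldots)$ for every $t\in[0,1]$. From now on we impose the following assumption. Distances in $\mathbb Z^2$ are measured in the maximum norm.

**Assumption 3.1** *There are a constant $K\ge1$ and locations $p(u)\in\mathbb Z^2$ such that:*

*(i) at most $K$ indices share a location, $|A_{ij}|\le K$, and $A_{ij}=0$ whenever $|p(i)-p(j)|>1$;*

*(ii) $A$ is deterministic, and the entries of $b$ and $c$ are independent normal variables with means in $[-K,K]$ and standard deviations in $[1/K,K]$.*

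**Remarks:**

1. Since $K$ is arbitrary, the noise may be as small as desired. Any bounded range of interaction reduces to range one by merging lattice points. The locations may occupy any part of the lattice.

2. To obtain the staircase form of [19], let stage $n$ consist of the columns at distance $2n-2$ or $2n-1$ from the origin and the rows at distance $2n-3$ or $2n-2$.

**Definition 3.2** *For an index $\tau$, let $\operatorname{osc}_N(\tau)$ be the maximum of $|z_\tau-\tilde z_\tau|$ over all pairs $z,\tilde z$ that are complementary at every index within distance $N$ of $\tau$.*

The maximum is taken after the data are drawn. It therefore covers every boundary condition, including those that depend on the data.

Fix $\tau$ and translate so that $p(\tau)=0$. We say that an index is *in* a set of points if its location is. Let $B_R$ be the set of points within distance $R$ of the origin. Let $\Lambda$ consist of the indices in $B_N$, and let $z$ be the almost surely unique optimal pair of this truncation. We write $L=\log N$. The letter $C$ denotes positive constants that depend only on $K$ and may change between occurrences. In the lemmas, $N$ is sufficiently large in terms of $K$.

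Call a pair $\tilde z$ a *competitor* if

$$d_\tau\ge0\qquad\text{and}\qquad d_u\ge m_u|w_u|\quad\text{for all }u\in\Lambda\setminus\{\tau\}.$$

The exception at $\tau$ will allow us to vary the datum there. For $S\subseteq B_N$, let $d(S)$ be the total loss of the indices in $S$. Let $\mathcal E(R)$ be the maximum of $d(B_R)$ over all competitors. Each loss is bounded, so $\mathcal E(R)\le CN^2$.

A *square* $Q$ of side $\ell\in\{1,2,4,\ldots\}$ is a translate of $\{0,\ldots,\ell-1\}^2$ by an element of $\ell\mathbb Z^2$. Let $Q^+$ and $Q^*$ be the sets of points within distance $\ell$ and $2\ell$ of $Q$. We begin with two lemmas whose proofs are in the appendix.

**Lemma 3.3** *Let $U$ be a set of $k$ columns and $V$ a set of $k$ rows of $\Lambda$.*

*(i) $\mathbb E(\det G_{UV})^2\le C^k$.*

*(ii) If $U$ is in a square $Q$ of side $\ell\ge k$ and $V$ is outside $Q^+$, then $\mathbb E|\det G_{UV}|\le C^ke^{-k^2/C}$.*

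The quadratic exponent in (ii) outweighs the number of minors once $k$ is a large multiple of $\log N$. Distant constraints can therefore move the solution in $Q$ in only a few directions. Along so few directions, some basic variable soon reaches a bound. The next lemma makes this precise.

**Lemma 3.4** *There are random variables $\Xi_Q\ge0$, with $\mathbb E\,\Xi_Q\le C\ell^6$ for $Q$ of side $\ell$, such that the following holds with probability at least $1-N^{-10}$. For every competitor and every square $Q$ with $Q^*\subseteq B_N$, there is a set $Z_Q$ of at most $2\ell/L^2$ indices in $Q$ such that*

$$\sum_{u\text{ in }Q,\ u\notin Z_Q}\delta z_u^2\le\frac{CL^8}{\ell}+\Xi_Q\,t_Q^2,\qquad\text{where }t_Q=d(Q^*)+N^{-10}.$$

Lemma 3.4 bounds differences by losses, and lemma 2.2(ii) bounds losses by differences. We now combine the two.

**Lemma 3.5** *If $R$ is a power of two and $8R\le N$, then*

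$$\mathbb E\,\mathcal E(R)\le CL^9R^{-1/11}\bigl(\mathbb E\,\mathcal E(8R)+R^{-2}\bigr)^{6/11}.$$

**Proof:** The exceptional event of lemma 3.4 contributes at most $CN^{-8}$. Work outside it, and fix a competitor.

*Step 1: subdivision.* Tile $D=[-3R,3R)^2\cap\mathbb Z^2$ by 36 squares of side $R$. Call a square $Q\subseteq D$ of side $\ell$ *heavy* if $2\le\ell\le R$ and $\ell\,\Xi_Qt_Q^2>1$. Split each heavy tile into four, and repeat until no tile is heavy. Let $Z$ be the union of the sets $Z_Q$ over the final tiles.

A final tile of side $\ell$ contributes at most $CL^8/\ell$ to the sum of $\delta z_u^2$ over $u\notin Z$. This follows from lemma 3.4 if $\ell\ge2$, and from $|\delta z_u|\le1$ if $\ell=1$. Every final tile of side less than $R$ has a heavy parent. If $h_\ell$ is the number of heavy squares of side $\ell$, then

$$\sum_{u\text{ in }D,\ u\notin Z}\delta z_u^2\le CL^8\Bigl(\frac1R+\sum_\ell\frac{h_\ell}{\ell}\Bigr). \tag{4}$$

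*Step 2: a cutoff that avoids $Z$.* Call a point *blocked* if it is within distance one of an index in $Z$. A *path* is a sequence of points with consecutive points at distance one.

Consider a path of $M\ge R$ distinct points. For $\ell\le R$, cut it into at most $2M/\ell$ pieces of at most $\ell$ points. Each piece comes within distance one of at most nine squares of side $\ell$. Each final tile of that side contains at most $2\ell/L^2$ elements of $Z$, and each element blocks nine points. There are at most $CL$ possible sides. Hence the path has at most $CM/L\le M/2$ blocked points.

Let $\pi(p)$ be the least number of unblocked points among $p_1,\ldots,p_M$, over all paths $p_0,\ldots,p_M$ with $p_0\in B_R$ and $p_M=p$. Then $\pi=0$ on $B_R$, and $\pi(p)\ge R/2$ when $|p|\ge2R$. Put

$$\chi_u=\bigl(1-2\pi(p(u))/R\bigr)^+.$$

At neighboring points $\pi$ differs by at most one, and it does not differ if both points are blocked. Thus, if $A_{ij}\ne0$ and $\chi_i\ne\chi_j$, then $|\chi_i-\chi_j|\le2/R$, both indices are in $D$, and neither belongs to $Z$. The losses are nonnegative, so lemma 2.2(ii) gives

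$$d(B_R)\le\sum_u\chi_ud_u\le\frac CR\sum_{u\text{ in }D,\ u\notin Z}\delta z_u^2. \tag{5}$$

*Step 3: counting heavy squares.* Fix $\ell$, and let $Q$ range over the $36R^2/\ell^2$ squares of that side in $D$. The sets $Q^*$ lie in $B_{8R}$ and cover no point more than 25 times. Hence $\sum_Qt_Q\le25\,\mathcal E(8R)+R^{-2}$. By Hölder's inequality,

$$h_\ell\le\sum_Q(\ell\,\Xi_Qt_Q^2)^{1/3}\le\Bigl(\ell\sum_Q\Xi_Q\Bigr)^{1/3}\bigl(25\,\mathcal E(8R)+R^{-2}\bigr)^{2/3}.$$

The right side does not depend on the competitor, and $\mathbb E\sum_Q\Xi_Q\le CR^2\ell^4$. Write $\eta=\mathbb E\,\mathcal E(8R)+R^{-2}$. A second use of Hölder's inequality, together with $h_\ell\le36R^2/\ell^2$, yields

$$\mathbb E\max_{\tilde z}\frac{h_\ell}\ell\le C\min\Bigl\{\frac{R^2}{\ell^3},\ (R\ell\eta)^{2/3}\Bigr\}\le CR^{10/11}\eta^{6/11}.$$

The last step bounds the minimum by the geometric mean with weights $2/11$ and $9/11$. Sum over $\ell$ and apply (4) and (5). The remaining terms are at most $CL^8R^{-2}$, and are absorbed because $\eta\ge R^{-2}$. □

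We can now prove the main result.

**Theorem 3.6 (Loss of boundary influence)** *Under assumption 3.1 there is a constant $C$, depending only on $K$, such that*

$$\mathbb E\operatorname{osc}_N(\tau)\le CN^{-1/11}$$

*for every row or column $\tau$ and every $N\ge1$.*

**Proof:** Since $\operatorname{osc}_N\le1$, we may take $N$ large. Let $R_0$ be the largest power of two not exceeding $N$, and put $R_n=8^{-n}R_0$ for $n\le9$. Starting from $\mathcal E(R_0)\le CN^2$, lemma 3.5 gives inductively

$$\mathbb E\,\mathcal E(R_n)\le CL^{20}N^{a_n},\qquad a_0=2,\quad a_{n+1}=\frac{6a_n-1}{11}.$$

Here $a_n=-\frac15+\frac{11}5\left(\frac6{11}\right)^n$, so $a_9<-2/11$. Therefore

$$\mathbb E\,\mathcal E(R_9)\le CN^{-2/11}. \tag{6}$$

We finish with an isolation argument of the kind used in smoothed analysis (cf. [5]). By symmetry, let $\tau$ be a column. For $0<h\le1$, let $z^\pm$ and $\mathcal E^\pm$ be the optimal pair and the quantity $\mathcal E(R_9)$ when $c_\tau$ is replaced by $c_\tau\pm h$. The shifted data satisfy assumption 3.1 with $K+1$, so (6) applies to $\mathcal E^\pm$.

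Let $\tilde z$ be complementary on $\Lambda$ for the original data, and compare it with $z^+$. Lemma 2.2(i) applies at every $u\ne\tau$. At $\tau$, the two reduced costs differ by $\delta F_\tau-h$, so (2) gives

$$d_\tau\ge h(x^+_\tau-\tilde x_\tau).$$

If $\tilde x_\tau<x_\tau^+$, then $\tilde z$ is a competitor for $z^+$, and $d_\tau\le\mathcal E^+$. In all cases, therefore, $\tilde x_\tau\ge x^+_\tau-\mathcal E^+/h$. In the same way, $\tilde x_\tau\le x_\tau^-+\mathcal E^-/h$. Thus

$$\operatorname{osc}_N(\tau)\le x_\tau^--x_\tau^++\frac{\mathcal E^++\mathcal E^-}h.$$

The laws of $c_\tau-h$ and $c_\tau+h$ are within $Ch$ in total variation, and $0\le x_\tau\le1$. Hence $\mathbb E(x_\tau^--x_\tau^+)\le Ch$. Now take $h=N^{-1/11}$. □

**Corollary 3.7 (Uniqueness and convergence)** *Under assumption 3.1 there is almost surely exactly one complementary pair $z^*=(x^*,y^*)$, and optimal pairs along every exhaustion converge to it coordinatewise. If a truncation contains all indices within distance $N$ of $\tau$, its optimal pair satisfies $\mathbb E|z_\tau-z^*_\tau|\le CN^{-1/11}$.*

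**Proof:** Existence was shown in section 2. The quantity $\operatorname{osc}_N(\tau)$ is nonincreasing in $N$. By theorem 3.6 it tends to zero almost surely, simultaneously for the countably many $\tau$. All the claims now follow from definition 3.2. □

Sparsity alone is not enough for uniqueness.

**Example 3.8** Take the rooted tree in which every vertex has four children. Even levels are columns and odd levels are rows. Put $A_{ij}=1$ if $i$ is a child of $j$, $A_{ij}=-1$ if $i$ is the parent of $j$, and $A_{ij}=0$ otherwise. Let $\theta_j=c_j$ and $\theta_i=-b_i$ be independent normal variables with mean $3/2$ and standard deviation $1/10$. Then

$$F_u=\theta_u-\sum_{v\text{ child of }u}z_v+z_{\text{parent of }u},$$

where the last term is absent at the root. Call $u$ *ordinary* if $1<\theta_u<2$. This fails with probability at most $1/25$. If three children of an ordinary vertex share the value 0 or the value 1, then (1) forces that value on the vertex.

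Call every vertex *$0$-good*, and call a vertex *$(n+1)$-good* if it is ordinary and has three $n$-good children. The probability $f_n$ of not being $n$-good satisfies $f_{n+1}\le1/25+6f_n^2$, so $f_n\le1/12$. These events are nested, so with probability at least $11/12$ the root is $n$-good for every $n$. On that event, fix all coordinates at depth $n$ to 0, or all to 1, and solve the finite program above them. The root takes the same value. Accumulation points as $n\to\infty$ give two different complementary pairs.

**Remark:** We do not claim that the exponent $1/11$ is optimal. The proof uses noise in both $b$ and $c$, and it leaves the case of $\mathbb Z^d$ with $d\ge3$ open.

## 4 Complementary dual solutions as shadow prices

Without discounting, the objective series of (P) and (D) usually diverge, so we compare differences. After eliminating $e$, the objectives are

$$\sum_jc_jx_j+\sum_i\bigl(b_i-(Ax)_i\bigr)^+\qquad\text{and}\qquad\sum_ib_iy_i-\sum_j\bigl((A'y)_j-c_j\bigr)^+.$$

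A change in finitely many coordinates alters only finitely many terms. Call $x\in[0,1]^{\mathcal J}$ *efficient* if no such change within the bounds lowers the first objective. Call $y\in[0,1]^{\mathcal I}$ *efficient* if no such change raises the second.

**Theorem 4.1** *Under assumption 3.1, almost surely $x^*$ is the only efficient solution of (P) and $y^*$ is the only efficient solution of (D).*

**Proof:** By corollary 3.7 and symmetry, it suffices to show that $x$ is efficient exactly when it belongs to a complementary pair.

Let $(x,y)$ be complementary, and let $\tilde x$ differ from $x$ in finitely many coordinates. We have $(b_i-(A\tilde x)_i)^+\ge y_i(b_i-(A\tilde x)_i)$, with equality at $\tilde x=x$. The change in cost is therefore at least $\sum_jF_j(\tilde x_j-x_j)\ge0$.

Conversely, let $x$ be efficient and let $S$ be a finite set of columns. Then $x_S$ solves the finite program obtained by fixing the other columns. Finite duality gives prices that make the pair complementary on $S$ and on the rows meeting $S$. On every other row, choose $y_i$ to satisfy (1). As $S$ increases to $\mathcal J$, any accumulation point of these price vectors is complementary to $x$. □

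Hence any optimality criterion that rejects finitely improvable plans can select only $x^*$.

Next let $v_\Lambda(b)$ be the optimal value of the truncation to $\Lambda$, as a function of the right hand side. The following result is the counterpart of the linear support theorem of [19]. It needs no transversality condition, and it identifies $y^*$ as a derivative.

**Theorem 4.2 (Shadow prices)** *Under assumption 3.1 the following holds almost surely. For every $\beta\in\ell^1(\mathcal I)$ and every exhaustion $(\Lambda_n)$, the limit*

$$v(\beta)=\lim_{n\to\infty}\bigl[v_{\Lambda_n}(b+\beta)-v_{\Lambda_n}(b)\bigr]$$

*exists and does not depend on the exhaustion. The function $v$ is convex, and*

$$v(\beta)\ge\sum_iy_i^*\beta_i,\qquad\lim_{t\to0}\frac{v(t\beta)}t=\sum_iy^*_i\beta_i.$$

**Proof:** Denote the difference in brackets by $v_n(\beta)$. It is convex, vanishes at zero, and has the optimal dual solutions as subgradients. Since these lie between 0 and 1, $v_n$ is 1-Lipschitz on $\ell^1$. It therefore suffices to treat $\beta\in\mathbb R^S$ for each of the countably many finite sets $S$ of rows.

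A shift by $\beta\in\mathbb R^S$ preserves the null sets of the Gaussian law. By corollary 3.7 and Fubini's theorem, almost surely the data $(b+\beta,c)$ have a unique complementary pair $(x^\beta,y^\beta)$ for $\beta=0$ and for Lebesgue almost every $\beta$. Call these $\beta$ *regular*.

The functions $v_n$ are relatively compact for locally uniform convergence on $\mathbb R^S$. At a regular $\beta$, the finite dual solutions converge to $y^\beta$. So $y^\beta_S$ is a subgradient at $\beta$ of every limit function. All limit functions thus have the same gradient almost everywhere, and they vanish at zero. They coincide, which proves convergence and independence of the exhaustion. The subgradient at $\beta=0$ gives the support inequality.

As $\beta\to0$ through regular values, every accumulation point of $(x^\beta,y^\beta)$ is complementary for $(b,c)$. Hence $y^\beta\to y^*$, and

$$\beta'y^*\le v(\beta)\le\beta'y^\beta=\beta'y^*+o(|\beta|).$$

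By continuity, the outer bounds extend to all $\beta\in\mathbb R^S$. □

## 5 An application to production planning along a chain of plants

The single item model of [19] can be solved by a forward recursion for its prices. We consider a model with several items, shared resources and shipments, for which no such recursion is available in general.

Plants are indexed by $l$ in a finite or infinite interval of integers, and periods by $t=1,2,\ldots$. There are $n$ items, and each plant has at most $n$ resources. The decisions at $(l,t)$ are production $P_{lt}$, ending inventory $I_{lt}$, and shipments $S^+_{lt}$ and $S^-_{lt}$ to the two neighboring plants. Each lies in $[0,\bar u]^n$ and has a linear, undiscounted cost. The constraints are

$$\begin{aligned}
I_{l,t-1}+M_{lt}P_{lt}+S^+_{l-1,t}+S^-_{l+1,t}-S^+_{lt}-S^-_{lt}-I_{lt}&\ge D_{lt}\\
-W_{lt}\,(P_{lt},I_{lt},S^+_{lt},S^-_{lt})&\ge-\kappa_{lt}.
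\end{aligned}$$

Here $D_{lt}$ is demand, $\kappa_{lt}$ is resource capacity, and $W_{lt}$ records resource use. The matrix $M_{lt}$ gives net output, and has negative entries when one item is used to make another. Initial inventories are zero, and shipments to or from nonexistent plants are omitted. A unit of unmet demand or of excess resource use costs $\bar v$.

**Theorem 5.1** *Suppose the matrices $M_{lt}$ and $W_{lt}$ are deterministic with uniformly bounded entries. Suppose all production, holding and shipping costs, all demands, and all resource capacities are independent normal variables with uniformly bounded means and standard deviation $\sigma>0$. Then almost surely there is exactly one efficient plan and exactly one complementary price system, and these prices are marginal costs in the sense of theorem 4.2. If the model is solved using only the plants within distance $N$ of $l$ and the first $N+1$ periods, each first period decision and price at plant $l$ has expected error at most $CN^{-1/11}$. The constant depends only on $n$, $\bar u$, $\bar v$, $\sigma$ and the stated bounds.*

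**Proof:** Divide the decisions and right hand sides by $\bar u$, and the unit costs and penalty by $\bar v$. The model then has the form (P). Place the rows and columns of plant $l$ and period $t$ at $(l,t)$. Assumption 3.1 holds, and corollary 3.7 and theorems 4.1 and 4.2 apply. □

The number of plants, and with it the dimension of the state, does not enter the bound. A plant can thus approximate its shadow prices to a given expected accuracy from a window of fixed size, however long the chain and the horizon are.

## Appendix

Let $\rho=\prod_{u\in\Lambda}\rho_u$ be the density of the data. Given a basis, let $\Pi$ consist of the rows in $I$ and the columns of $\Lambda$ outside $J$. The coordinates $\omega_u$ with $u\in\Pi$ determine the prices and reduced costs, and we call them *dual*. The remaining coordinates determine $x$ and the slacks, and we call them *primal*.

**Lemma A.1** *Condition on the basis.*

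*(i) Let $S\subseteq J$ and $0<a\le1$. Given also the dual coordinates, the probability that $x_j>a$ for all $j\in S$ is at most $e^{-a|S|/C}$. The same holds for the event that $x_j<1-a$ for all $j\in S$.*

*(ii) Let $S\subseteq\Pi$ and $t>0$. The probability that $m_u\le t$ for all $u\in S$ is at most $(Ct)^{|S|}$.*

**Proof:** By lemma 2.1, the conditional density of $\omega$ is proportional to $\rho(H_A(\omega))$ on the cell. The cell is a product, $b$ depends only on the primal coordinates, and $c$ depends only on the dual coordinates. The two groups are therefore conditionally independent.

Integrating out the slacks shows that $x_J$ has density proportional to $\prod_i\psi_i((Ax)_i)$ on $(0,1)^J$. Here $\psi_i$ is the density, the distribution function, or the survival function of $b_i$. Since $|(Ax)_i|\le9K^2$, each factor lies between $1/C$ and $C$. Each $x_j$ enters at most $9K$ factors. So the conditional density of $x_j$, given the other entries of $x$, lies between $1/C$ and $C$ on $(0,1)$. Successive conditioning proves (i).

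The same density bounds hold for $y_i$ with $i\in I$. Given $y$, the reduced costs $F_j$ with $j\notin J$ are independent normal variables, each conditioned on a sign whose probability is at least $1/C$. Their densities are thus at most $C$. Successive conditioning, first on the rows and then on the columns, proves (ii). □

**Proof of lemma 3.3:** We first show that, for any matrix $A$ and any fixed values of the data other than $c_U$ and $b_V$,

$$\int(\det G_{UV})^2\,dc_U\,db_V\le1, \tag{7}$$

where the integrand is taken to be zero outside the regions. This is an area bound for a monotone map (cf. [3]).

Within each region, the map $(c_U,b_V)\mapsto(x_U,-y_V)$ is affine with absolute Jacobian $(\det G_{UV})^2$. It is injective on the set where this Jacobian is nonzero. To see this, let $q^1$ and $q^2$ be points of that set with the same image. For any small $\zeta\in\mathbb R^{2k}$, we can move $q^1$ by $O(|\zeta|)$ so that its image moves by $\zeta$. Then (3) gives $(q^1-q^2)'\zeta\le O(|\zeta|^2)$, which forces $q^1=q^2$. The image lies in a unit cube, and (7) follows.

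Consequently, if $\tilde\rho=\prod_u\tilde\rho_u$ with $0\le\tilde\rho_u\le C$ and $\int\tilde\rho_u\ge1$, then

$$\int(\det G_{UV})^2\,\tilde\rho\,dq\le C^k\int\tilde\rho\,dq. \tag{8}$$

Taking $\tilde\rho=\rho$ proves (i).

For (ii), let $0<\theta\le\ell$ and $\varepsilon=\theta/\ell$. Define

$$\phi_u=\theta\min\{1,\operatorname{dist}(p(u),Q)/\ell\},\qquad A^\pm_{ij}=e^{\pm(\phi_i-\phi_j)}A_{ij}.$$

The matrices $A^\pm$ are row and column scalings of $A$, so they have the same bases. Let $G^-$ be the matrix $G$ formed from $A^-$. Since $\phi=0$ on $U$ and $\phi=\theta$ on $V$, every basis satisfies

$$\det A^+_{IJ}\,\det A^-_{IJ}=(\det A_{IJ})^2,\qquad\det G^-_{UV}=e^{\theta k}\det G_{UV}. \tag{9}$$

Put $h^\pm=H_{A^\pm}(\omega)-H_A(\omega)$. These vectors vanish outside $Q^+$. Because $|\phi_i-\phi_j|\le\varepsilon\le1$ when $A_{ij}\ne0$, and $0\le z\le1$, we have for every $\omega$

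$$|h_u^\pm|\le C\varepsilon,\qquad|h_u^++h_u^-|\le C\varepsilon^2.$$

Hence there is a constant $C_0$, depending only on $K$, such that

$$(s+h_u^+)^2+(s+h_u^-)^2\le2(1+\varepsilon^2)s^2+C_0\varepsilon^2\qquad(s\in\mathbb R).$$

Let $\mu_u$ and $\sigma_u$ be the mean and standard deviation of $q_u$. Put $\tilde\rho_u=\rho_u$ outside $Q^+$. For $u$ in $Q^+$, put

$$\tilde\rho_u(\mu_u+s)=\frac1{\sqrt{2\pi}\,\sigma_u}\exp\Bigl(\frac{C_0\varepsilon^2}{4\sigma_u^2}-\frac{s^2}{2(1+\varepsilon^2)\sigma_u^2}\Bigr).$$

The preceding inequality gives

$$\rho(H_A(\omega))^2\le\tilde\rho(H_{A^+}(\omega))\,\tilde\rho(H_{A^-}(\omega)). \tag{10}$$

Moreover, $\tilde\rho_u\le C$ and $1\le\int\tilde\rho_u\le e^{C\varepsilon^2}$. The set $Q^+$ contains at most $9K\ell^2$ indices, so

$$\int\tilde\rho\,dq\le e^{C\ell^2\varepsilon^2}=e^{C\theta^2}.$$

This bound is independent of $\ell$ because the lattice has dimension two.

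Now change variables by lemma 2.1, integrating over the union of the bases. By (9), (10) and the Cauchy-Schwarz inequality,

$$\begin{aligned}
\mathbb E|\det G_{UV}|&=\int|\det G_{UV}|\,(\det A_{IJ})^2\rho(H_A(\omega))\,d\omega\\
&\le e^{-\theta k}\Bigl(\int(\det G^-_{UV})^2(\det A^-_{IJ})^2\tilde\rho(H_{A^-}(\omega))\,d\omega\Bigr)^{1/2}\\
&\qquad\times\Bigl(\int(\det A^+_{IJ})^2\tilde\rho(H_{A^+}(\omega))\,d\omega\Bigr)^{1/2}.
\end{aligned}$$

Change variables back, using lemma 2.1 for $A^-$ and $A^+$. By (8) for $A^-$, the first integral is at most $C^k\int\tilde\rho$. The second equals $\int\tilde\rho$. Thus

$$\mathbb E|\det G_{UV}|\le C^ke^{-\theta k+C_1\theta^2}$$

for some $C_1\ge1$ depending only on $K$. Choose $\theta=k/(2C_1)$, which is at most $\ell$. □

**Proof of lemma 3.4:** Fix a square $Q$ with $Q^*\subseteq B_N$. We prove the estimate for the columns in $Q$, with at most $\ell/L^2$ exceptions and with failure probability at most $3N^{-20}$. Symmetry gives the same for the rows. Adding the two estimates and taking a union bound over the at most $CN^2$ squares then proves the lemma.

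*Step 1: distant rows act through a small subspace.* Let $G^{\rm far}$ be the block of $G$ indexed by the columns of $A$ in $Q$ and the rows of $\Lambda$ outside $Q^+$. Put $k=\lceil C_2L\rceil$, where $C_2$ is large. If $\ell<k$, this block has rank at most $Kk^2$. If $\ell\ge k$, let $s_k$ be its $k$th largest singular value, or zero if it has fewer than $k$. By the Cauchy-Binet formula, $s_k^k$ is at most the sum of the absolute values of its $k\times k$ minors. There are at most $(CN^4)^k$ of these. Lemma 3.3(ii) and Markov's inequality give

$$\mathbb P(s_k>N^{-20})\le\bigl(CN^{24}e^{-k/C}\bigr)^k\le N^{-20}.$$

Outside this event, $G^{\rm far}$ is within $N^{-20}$ in operator norm of a matrix of rank at most $CL^2$ that depends only on the basis.

*Step 2: nearby rows are controlled by the loss.* For a competitor, put $f=A_{IJ}\,\delta x_J$. Then $\delta x_J=A_{IJ}^{-1}f$ and $\|f\|_2\le CN$. If $i\in I$ is in $Q^+$, all columns meeting row $i$ are in $Q^*$, and

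$$f_i=w_i-\sum_{j\notin J}A_{ij}w_j.$$

Also $\delta x_j=w_j$ for $j\notin J$. Hence, for every column $j$ in $Q$,

$$\delta x_j=(G^{\rm far}f)_j+\sum_{u\in\Pi\text{ in }Q^*}T_{ju}w_u. \tag{11}$$

The coefficients $T_{ju}$ depend only on the basis, and we set $T_{ju}=0$ for $u\notin\Pi$. If $j\in J$, each is a combination of at most $9K$ entries of $G$ with bounded coefficients. If $j\notin J$, the only nonzero one is $T_{jj}=1$. By lemma 3.3(i) with $k=1$, $\mathbb E\,T_{ju}^2\le C$.

Call an index $u\in\Pi$ in $Q^*$ *loose* if $u=\tau$ or $m_u\le\ell^{-2}$, and *firm* otherwise. By lemma A.1(ii), the probability that $n$ or more of these indices have margin at most $\ell^{-2}$ is at most

$$\frac{(25K\ell^2)^n}{n!}\,(C\ell^{-2})^n\le\frac{C^n}{n!}.$$

So there are at most $CL^2$ loose indices, except with probability $N^{-20}$. Define $\xi_j\ge1$ by

$$\xi_j^2=1+\sum_{u\text{ firm}}\frac{T_{ju}^2}{m_u^2}.$$

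By lemma A.1(ii), for $u\in\Pi$,

$$\mathbb E\bigl[m_u^{-2}\,\mathbf 1\{m_u>\ell^{-2}\}\bigm|\text{basis}\bigr]\le\int_{\ell^{-2}}^\infty2t^{-3}\,Ct\,dt\le C\ell^2.$$

Therefore $\mathbb E\,\xi_j^2\le C\ell^4$. The columns contribute $8\sum_j\xi_j^2$ to $\Xi_Q$, and this has expectation at most $C\ell^6$.

Let $\mathcal V$ be spanned by the range of the low rank matrix from step 1 and by the vectors $T_{\cdot u}$ with $u$ loose. Then $\dim\mathcal V\le CL^2$. For a competitor, $\sum_{u\text{ firm}}m_u|w_u|\le d(Q^*)$. So the firm terms in (11) total at most $\xi_j\,d(Q^*)$ in absolute value. The low rank approximation adds an error of at most $CN^{-19}\le N^{-10}$. Thus every competitor has some $g\in\mathcal V$ with

$$|\delta x_j-g_j|\le t_Q\,\xi_j\qquad\text{for all columns }j\text{ in }Q. \tag{12}$$

*Step 3: the bounds on the basic variables.* Both $\mathcal V$ and $\xi$ are determined by the basis and the dual coordinates, as are the two exceptional events above. Condition on these. Let $\mathcal W$ be the span of $\mathcal V$, $\xi$ and the constant vector, restricted to the columns of $J$ in $Q$.

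We use the following consequence of Sauer's lemma [21] (see [6], chapter 13). If $\mathcal W\subseteq\mathbb R^n$ is a linear space, the number of distinct sets $\{j:h_j<0\}$ with $h\in\mathcal W$ is at most $(n+1)^{\dim\mathcal W}$. Here this number is at most $e^{CL^3}$.

By lemma A.1(i) and a union bound, the following holds for a large constant $C_3$, except with probability $N^{-20}$. For every power of two $a\in[N^{-3},1]$, each of these sets with more than $C_3L^3/a$ elements contains a column with $x_j\le a$ and a column with $x_j\ge1-a$.

Now fix a competitor, with $g$ as in (12). If $g_j+t_Q\xi_j+a<0$, then $\delta x_j<-a$, so $x_j>a$. If $-g_j+t_Q\xi_j+a<0$, then $\delta x_j>a$, so $x_j<1-a$. Each of these two conditions therefore holds for at most $C_3L^3/a$ columns of $J$ in $Q$. By (12), one of them holds whenever $|\delta x_j|>2t_Q\xi_j+a$. A column outside $J$ is either loose or satisfies $|\delta x_j|\le t_Q\xi_j$. Writing $\gamma_j=(|\delta x_j|-2t_Q\xi_j)^+$, we conclude that

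$$\#\{j\text{ in }Q:\gamma_j>a\}\le CL^3/a.$$

This extends to all $a\in(0,1]$. For $a\ge2N^{-3}$, round $a$ down to a power of two. For smaller $a$, the right side exceeds the number of columns.

Since $\gamma_j\le1$, the $n$th largest of the $\gamma_j$ is at most $CL^3/n$. Declare the columns with the $\lfloor\ell/L^2\rfloor$ largest values to be the exceptions. Summing over the remaining columns gives

$$\sum\delta x_j^2\le2\sum\gamma_j^2+8t_Q^2\sum\xi_j^2\le\frac{CL^8}\ell+8t_Q^2\sum\xi_j^2,$$

as required. □
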